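# Sample Compression via Piecewise-Affine Pooling and Hard Attention: Matching Bounds for Hypernetworks on Halfspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Sample compression hypernetworks choose a compression set with hard-attention heads, whose queries come from a DeepSet summary of the task. We determine how well this design can perform on linearly separable tasks in $\mathbb R^d$ ($d\ge2$, no margin assumption) when the pooled features are piecewise affine, as those of a ReLU network are. With $r$ layers of $c_1,\dots,c_r$ heads and enough examples, the best worst-case loss is $\prod_t d/(d+c_t)$, up to a factor $e^{O(r+1)}$. The lower bound holds for any prescribed size of the feature networks, with exact arithmetic, unlimited messages, and arbitrary scores and reconstructors tuned to the task environment. The matching construction uses threshold features of size exponential in $d$. In particular, a one-layer compressor with $c$ heads is, in the worst case, at most a constant factor better than keeping $c$ random examples. Suppose that all retained examples form the compression set and that its prior is uniform. Then, for fixed $r\ge1$, large sample size $m$ and $d\le\sqrt m$, the best certificate has order $(d\ln m/m)^{r/(r+1)}$, against $d\ln m/m$ for support vectors.

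## 1. Introduction

A predictor that can be rebuilt from a few training examples comes with a strong generalization guarantee. The difficulty lies in finding those examples. Leblanc et al. (2025) propose to meta-learn this step. Their hypernetwork averages learned features over the dataset, turns the average into queries for $c$ attention heads, and keeps the best-scoring example of each head. A reconstructor then builds a predictor from these examples and a message. They suggest larger reconstructors as a route to better results, and they suspect that the DeepSet encoder is a weak point.

In this work, we ask how far this design can be improved. We test it on their first example of a compression scheme, the support vector machine (SVM), for which $O(d)$ examples always suffice. When the pooled features are piecewise affine, we find that the heads cannot locate such examples. For any prescribed size of the feature network and enough data, there is an environment of linearly separable tasks on which $c$ heads incur loss $\Omega(d/(d+c))$. This is the rate of an SVM trained on $c$ random examples. Longer messages, larger reconstructors and more meta-training do not change it.

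Stacking layers does help. A layer with $c_t$ heads multiplies the best worst-case loss by $d/(d+c_t)$, up to a universal constant.

Section 2 recalls the certificates and defines the family of hypernetworks. Section 3 states the lower bound, the matching construction and their consequences for the certificates. The proofs are in the appendices.

**Related works.** The closest lower bounds concern communication. For halfplanes, Daumé et al. (2012) show that one-way protocols need $\Omega(1/\varepsilon)$ communication to reach loss $\varepsilon$. Kane et al. (2019) show that $r$-round protocols need about $\varepsilon^{-1/r}$ examples and bits, up to a logarithm. Chan and Chen (2007) and Assadi et al. (2019) prove related trade-offs for planar linear programming. Braverman et al. (2021) nearly determine the two-party bit complexity of learning halfspaces when rounds are unrestricted.

We borrow from this literature the idea of nesting two convex curves that almost touch at a hidden place. The communication bounds allow more general local computation than ours, but they charge for every bit. They therefore say nothing about pooled vectors that are real-valued or arbitrarily wide. Our bound leaves these vectors free and determines the joint dependence on dimension, heads and depth.

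The expressiveness of DeepSets (Zaheer et al., 2017) has been studied by Wagstaff et al. (2019) and Amir et al. (2023). We use an observation of the latter: inside one linear region, pooling sees only a centroid. Rajaraman et al. (2026) prove head lower bounds that are independent of width and precision, for Boolean functions and one attention layer.

Our construction combines random sampling (Clarkson and Shor, 1989) with vertical decompositions, whose cells are defined by only $O(d)$ hyperplanes (Ezra et al., 2020). It uses these cells much as Braverman et al. (2021) use their containers.

## 2. Generalization Bounds and Hypernetworks

**The prediction problem.** A task is a distribution $\mathcal D$ on $\mathbb R^d\times\{\pm1\}$. It is *separable* if some affine function $f$ satisfies $yf(x)>0$ almost surely. A predictor is a map $h:\mathbb R^d\to[0,1]$, where $h(x)$ is the probability of answering $+1$. This covers stochastic predictors. We write $\mathcal L_{\mathcal D}(h)$ for its expected zero-one loss and $\widehat{\mathcal L}_S(h)$ for its empirical loss on $S=((x_i,y_i))_{i=1}^m$.

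**The meta-prediction problem.** An environment $\mathbf D$ is a distribution over tasks. A hypernetwork receives $S\sim\mathcal D^m$, where $\mathcal D\sim\mathbf D$, and returns a predictor. In our lower bounds the hypernetwork is chosen after $\mathbf D$, so they hold for any amount of meta-training.

### 2.1 Sample Compression Certificates

Let $\mathrm{kl}$ denote the binary Kullback-Leibler divergence. For an index set $\mathbf j$, let $S_{\mathbf j}$ be the corresponding examples and $S_{\bar{\mathbf j}}$ the others.

**Theorem 2.1** (Leblanc et al., 2025, Theorem 2.4 with the kl comparator and a uniform prior on compression sets). *Fix a task $\mathcal D$, a reconstruction function $\mathcal R$, a message prior $P$, a size $c<m$ and $\delta\in(0,1]$. With probability at least $1-\delta$, the following holds for all $\mathbf j$ of size $c$ and all message posteriors $Q$. The predictor $h=\mathbb E_{\omega\sim Q}\mathcal R(S_{\mathbf j},\omega)$ satisfies $\mathcal L_{\mathcal D}(h)\le\tau^*$, where*

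$$
\tau^*=\sup\left\{\tau\in[0,1]:\ \mathrm{kl}\big(\widehat{\mathcal L}_{S_{\bar{\mathbf j}}}(h),\tau\big)\le\frac{\ln\binom mc+\mathrm{KL}(Q\|P)+\ln\frac{2\sqrt{m-c}}{\delta}}{m-c}\right\}.\tag{1}
$$

**An example: support vectors.** On a separable task, the hard-margin SVM is determined by $O(d)$ examples and makes no training error. For fixed $\delta$, its certificate is $O(d\ln m/m)$.

### 2.2 Pooling-Attention Hypernetworks

**The pooled features.** A collection of $K$ affine functions divides $\mathbb R^d$ into *cells*, on each of which their signs in $\{-,0,+\}$ are constant. A feature map $g:\mathbb R^d\times\{\pm1\}\to\mathbb R^w$ is *$K$-piecewise affine* if, for some such collection, $g(\cdot,-1)$ and $g(\cdot,+1)$ are affine on every cell. We require neither continuity nor a bound on $w$.

A network with $N$ ReLU or threshold units and arbitrary real weights has this property with $K=N2^{N+1}$. To see this, take one affine function for each label, unit and activation pattern. Other activations are covered, for a suitable $K$, if the network reads its input only through finitely many affine functions rounded to finitely many levels.

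**Definition 2.2** (Pooling-attention hypernetwork). A $(K;c_1,\dots,c_r)$-hypernetwork maintains a state, initially a random seed. Each layer $t=1,\dots,r$ has two steps.

1. *Pooling.* The state determines a $K$-piecewise affine map $g_t$. The exact vector $\frac1m\sum_i g_t(x_i,y_i)$ is appended to the state.
2. *Attention.* The state determines $c_t$ real score functions, one per head. Each head appends the triple $(i,x_i,y_i)$ of highest score, with ties broken by smallest index.

After one last pooling step, the state determines the predictor. Apart from the condition on the feature maps, all these functions are arbitrary measurable maps.

**The existing architectures.** Take the architectures of Leblanc et al. (2025) with ReLU feature networks and frozen normalization statistics. Their PAC-Bayes hypernetwork has $r=0$. Their sample compression hypernetwork and their hybrid have $r=1$ and $c_1=c$. Our definition is more generous, because the reconstructor sees the pooled vectors themselves, from which any message can be computed.

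## 3. Limits of Pooling-Attention Hypernetworks

### 3.1 A Hard Task Environment

**Theorem 3.1** (Lower bound). *There is a universal constant $C$ such that the following holds. For any $d\ge2$, any $r\ge0$, any $c_1,\dots,c_r\ge0$ and any $K\ge1$, let*

$$
\varepsilon=C^{-(r+1)}\prod_{t=1}^r\frac{d}{d+c_t}.
$$

*For any $m\ge(d/\varepsilon)\ln(d/\varepsilon)$, there is an environment of separable tasks on which every $(K;c_1,\dots,c_r)$-hypernetwork satisfies*

$$
\mathcal L_{\mathcal D}(h)\ge\varepsilon
$$

*with probability at least $0.9$ over the task, the sample and the seed.*

The proof, in Appendices A and B, gives $C=2^{49}$. We have not optimized this constant.

For $r=0$, the loss stays above a universal constant. For $r=1$, it is $\Omega(d/(d+c))$. By the leave-one-out bound (Vapnik and Chervonenkis, 1974), an SVM trained on just the first $c$ examples already achieves this order in expectation.

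**The construction.** The tasks live on $\Theta(d)$ planes. In each plane, the points of each class are the leaves of a binary tree, and the two trees approach each other along a hidden path. Either class alone reveals almost nothing about this path. A head returns its best positive or its best negative example, so it follows the path for $j$ further steps with probability about $2^{-j}$.

Pooling sees both classes, but it sees a small enough subtree only through two centroids. Random translations of the sibling subtrees mask these centroids. As a result, a layer advances by about $\log_2(1+c_t/d)+O(1)$ steps per plane, and the subtree left at the end cannot be classified accurately.

**The role of the assumptions.** The tasks have a very small margin, which depends on $K$. Some such dependence is needed, since for bounded tasks of known margin a fine histogram already determines a separator of the sample. Some restriction on the features is needed as well, since exact polynomial moments of high enough degree determine the sample.

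### 3.2 A Matching Hypernetwork

**Theorem 3.2** (Upper bound). *For any $d\ge2$, any $r\ge1$ and any $c_1,\dots,c_r\ge0$, there is a $K$ with the following property. For any $m$, some $(K;c_1,\dots,c_r)$-hypernetwork satisfies, on every separable task,*

$$
\mathbb E\,\widehat{\mathcal L}_S(h)\le\prod_{t=1}^r\min\left\{1,\frac{2(d+1)}{c_t+1}\right\}\le\prod_{t=1}^r\frac{4d}{d+c_t}
$$

*and*

$$
\mathbb E\,\mathcal L_{\mathcal D}(h)\le2\,\mathbb E\,\widehat{\mathcal L}_S(h)+\frac{4r(d+1)\ln(m+1)}{m}.
$$

Each layer samples from the examples that are still unclassified. Pooling then selects a rule that may abstain but makes no error on them. The predictor is the list of these rules. The features are indicators of polyhedral sets, and their number is exponential in $d$. The proof is in Appendix C.

Together, the two theorems show that with $4(d+1)$ heads per layer and enough examples, depth $\Theta(\ln(1/\varepsilon))$ is necessary and sufficient for a small worst-case expected loss $\varepsilon$.

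### 3.3 Consequences for the Certificates

**Bound computation.** We follow the accounting of Leblanc et al. (2025). The compression set has size $c=\sum_tc_t\le m/2$ and consists of all retained examples, padded if some are repeated. The predictor is reconstructed from this set and a message, and is certified by Equation (1).

**Corollary 3.3** (Optimal certificate at fixed depth). *For any $r\ge1$, there are constants $a_r,A_r,m_r>0$ such that the following holds for $m\ge m_r$ and $2\le d\le\sqrt m$, with $\kappa=d\ln m/m$.*

1. *For any $K$, there is an environment of separable tasks on which every $r$-layer hypernetwork with $K$-piecewise affine features, whatever its numbers of heads, has*
$$\tau^*\ge a_r\,\kappa^{r/(r+1)}$$
*with probability at least $0.9-\delta$.*
2. *For a suitable $K$, some $r$-layer hypernetwork satisfies, on every separable task,*
$$\mathbb E\,\tau^*\le A_r\left(\kappa^{r/(r+1)}+\frac{\ln(1/\delta)}m\right).$$

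The proof is in Appendix D. For one layer, the best worst-case certificate has order $\sqrt{d\ln m/m}$. The same theorem certifies the SVM at order $d\ln m/m$, so the gap is caused by the compressor.

## 4. Conclusion

We determined the worst-case loss of hard-attention compressors with piecewise-affine pooling on halfspaces, up to a constant factor per layer. One layer has the same rate as random subsampling, and $r$ layers of equal size raise that rate to the power $r$.

These results concern worst-case environments and involve large constants, so they do not predict performance on a given benchmark. They also leave out exact softmax attention and self-attention between examples. It remains open whether such modules can find $O(d)$ sufficient examples at a depth independent of $m$ and $d$.

## A. Construction of the Hard Environment

The construction has a scale parameter $\rho\in(0,1/20]$. In Appendices A and B all other parameters are fixed, and $o(1)$ denotes a quantity that tends to zero with $\rho$, uniformly over hypernetworks. Distances in the plane are in the sup norm.

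Two random variables are *nearly independent* if their joint law is within total variation $o(1)$ of a product law. Equivalently, it is within $o(1)$ of the product of their marginals.

We often use the following *shift principle*. Let $U$ be uniform on $[-1,1]^2$ and independent of $W$, and suppose $\|f(W)\|\le\eta$. Then $(U+f(W),W)$ is within total variation $\eta$ of $(U,W)$. This follows by conditioning on $W$ and comparing the two squares.

### A.1 Planar Gadgets

A *gadget of height $j$* is a random object with an anchor $U$, a path $\sigma\in\{\pm1\}^j$, and a point $x^y(u)\in\mathbb R^2$ for each label $y$ and each address $u\in\{\pm1\}^j$. The anchor is uniform on $[-1,1]^2$. At height zero, we set $x^y=U+\rho(0,y)$.

For $j\ge1$, draw the following independently:

- the anchor $U$ and a uniform sign $s$;
- a gadget $G_*$ of height $j-1$, called the *core*, with path $\sigma_*$ and points $x_*^y$;
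- two gadgets $G_-$ and $G_+$ of height $j-1$, called the *decoys*.

Only the class-$y$ points of $G_y$ are used, and we denote them by $\tilde x^y$. Let $e_1=(1,0)$ and $A_b(\xi_1,\xi_2)=(\xi_1,-b\xi_1+\xi_2/4)$. We set $\sigma=(s,\sigma_*)$ and

$$
\begin{aligned}
x^y(s,u)&=U+\rho\,A_s\,x_*^y(u),\\
x^y(-s,u)&=U+\rho\,\big[16ys\,e_1+A_{-s}\,\tilde x^y(u)\big].
\end{aligned}\tag{2}
$$

**Lemma A.1.** *Each point of a gadget differs from its anchor by a vector of norm at most $20\rho$ that is independent of the anchor. Some line of slope in $[-2,2]$ has all positive points strictly above it and all negative points strictly below it.*

*Proof.* Both claims are clear at height zero. By induction, the points of the three smaller gadgets lie in $[-2,2]^2$, so their images under $A_{\pm1}$ lie in $B=[-2.5,2.5]^2$. The first claim follows from (2).

For the second, we may ignore the final map $\xi\mapsto U+\rho\xi$. Take a line of slope $\alpha\in[-2,2]$ that separates the core. Its image under $A_s$ separates the image of the core with the same orientation, and hence meets $B$. Its slope $\alpha'=-s+\alpha/4$ satisfies $-s\alpha'\in[1/2,3/2]$.

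The positive decoy lies in $B+16se_1$. Over that box, the line has height at most $2.5-11/2=-3$, so it passes below the box. Symmetrically, it passes above $B-16se_1$, which contains the negative decoy. ∎

For $0\le\ell\le j$, let $G^{(\ell)}$ be the gadget obtained by passing to the core $\ell$ times. The *level-$\ell$ core* is the set of points whose addresses begin with $\sigma_1,\dots,\sigma_\ell$. It is the image of $G^{(\ell)}$ under an invertible affine map $F_\ell$, called its *frame*. Cores of level greater than $j$ are empty.

Let $O_\ell$ consist of the anchors, signs and decoys drawn in the first $\ell$ steps of this descent. It determines $F_\ell$ and every point outside the level-$\ell$ core, and it is independent of $G^{(\ell)}$.

### A.2 What a Gadget Hides

Give each pair $(y,u)$ a fixed weight in $\{1,\dots,m\}$, and let $M^y$ be the weighted centroid of class $y$.

**Lemma A.2.** *For a gadget of height $j$ and either label $y$:*

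*(a) the family $x^y$ is nearly independent of $\sigma$;*

*(b) if $j\ge1$, then $(x^y,M^-,M^+)$ is nearly independent of $(\sigma_2,\dots,\sigma_j)$;*

*(c) if $j\ge2$, then $(F_2,M^-,M^+)$ is nearly independent of $G^{(2)}$.*

*Proof.* We prove (a) by induction, the case $j=0$ being trivial. With $\xi_s=x_*^y$ and $\xi_{-s}=\tilde x^y$, Equation (2) reads

$$
x^y(b,u)=(U+8\rho ys\,e_1)+\rho\,\big[-8yb\,e_1+A_b\,\xi_b(u)\big].
$$

The shift principle lets us replace the first term by $U$. The induction hypothesis lets us treat $x_*^y$ as independent of $\sigma_*$. After these changes, $\xi_-$ and $\xi_+$ are i.i.d. given $(s,\sigma_*)$, with a law that does not depend on $(s,\sigma_*)$. This proves (a).

For the other parts, let $\pi_b$ be the fraction of the class-$y$ weight carried by addresses that begin with $b$. Then $\pi_s/\pi_{-s}\le m$. Let $M_*^y$ and $\tilde M^y$ be the centroids of $x_*^y$ and $\tilde x^y$ under the inherited weights. We have

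$$
M^y=U+\rho\,\Big[\pi_sA_sM_*^y+\pi_{-s}\big(16ys\,e_1+A_{-s}\tilde M^y\big)\Big].\tag{3}
$$

Let $Z$ be a function of $(s,G_*)$ with $\|Z-M_*^y\|\le40\rho$. Replacing $M_*^y$ by $Z$ in (3) has the same effect as shifting the anchor of $G_y$ by

$$
\frac{\pi_s}{\pi_{-s}}A_{-s}^{-1}A_s(Z-M_*^y).
$$

This vector has norm $O(m\rho)$ and does not involve that anchor. By the shift principle, the replacement changes by $o(1)$ the joint law of $M^y$ with any variables that do not involve the anchor of $G_y$.

For (b), make this replacement in $M^{-y}$, with $Z=M_*^y$. Lemma A.1 gives the required bound of $40\rho$. The triple in (b) becomes a function of $(U,s,G_-,G_+,x_*^y)$, which is nearly independent of $\sigma_*$ by (a).

For (c), make the replacement for each label in turn, taking $Z$ to be the anchor of $G_*$. Both centroids become functions of $O_2$, as is $F_2$, and $O_2$ is independent of $G^{(2)}$. ∎

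For $\ell<j$, *shell $\ell$* consists of the points of the level-$\ell$ core that are not in the next core. It holds a fraction $2^{-\ell-1}$ of the points, equally divided between the labels. A predictor *solves* a shell if its mean loss on that shell is at most $1/4$.

**Lemma A.3.** *For any fixed measurable $h:\mathbb R^2\to[0,1]$ and any $f\le j$, the probability that $h$ solves shells $0,\dots,f-1$ is at most $(2/3)^f+o(1)$, uniformly in $h$.*

*Proof.* Condition on $O_\ell$, which determines the earlier shells. By Lemma A.1 and the shift principle, each point of shell $\ell$ has a law within total variation $20\rho$ of the uniform law on $F_\ell([-1,1]^2)$. This uniform law is the same for both labels, so the expected mean loss on the shell is $1/2+O(\rho)$. By Markov's inequality applied to one minus that loss, the shell is solved with conditional probability at most $2/3+O(\rho)$. Multiply these bounds over $\ell<f$. ∎

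### A.3 The Tasks

Let $q=\lfloor(d+1)/3\rfloor$, so that $d/4\le q\le d/2$. Choose $3q$ affinely independent points of $\mathbb R^d$ and group them in triples. Each triple spans a plane, with an affine parametrization $\iota_a:\mathbb R^2\to\mathbb R^d$. Put

$$
k_t=4+\lceil\log_2(2+c_t/q)\rceil,\qquad T=\sum_{t=1}^rk_t+41r+46.
$$

Draw $q$ independent gadgets of height $T$. The task chooses $(a,u,y)$ uniformly and returns the example $(\iota_a(x_a^y(u)),y)$.

By affine independence, any affine functions on the $q$ planes extend to a single affine function on $\mathbb R^d$. Every task is therefore separable by Lemma A.1.

## B. Proof of Theorem 3.1

Take $C=2^{49}$. Since $2^{k_t}\le128(1+c_t/d)$, we have

$$
\varepsilon\le2^{-T-3}.\tag{4}
$$

There are $n_0=2q2^T\le d/(8\varepsilon)$ triples $(a,u,y)$. The probability that the sample misses one of them is at most $n_0e^{-m/n_0}\le(d/\varepsilon)^{-7}\le0.01$.

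Condition on the sequence of sampled triples, assuming that none is missed, and on the seed. Both are independent of the gadgets, which are now the only source of randomness. We use the sample multiplicities as the weights in Lemma A.2.

### B.1 Views

For one gadget and $\ell\le T$, the *view* $V_\ell$ consists of $O_\ell$ and the two class centroids of $G^{(\ell)}$. For $\ell>T$, it is the whole gadget. By (3), $V_\ell$ is a function of $V_{\ell+1}$.

For a vector $\ell=(\ell_a)_{a\le q}$, let $V_\ell$ collect the views of all the planes. Adding an integer to such a vector adds it to each coordinate.

Apply Lemma A.2 to $G_a^{(\ell_a)}$, conditionally on $O_{a,\ell_a}$. Since the planes are independent, we obtain two facts for each fixed $\ell$.

- **(F1)** Fix a label $y_a$ for each plane. The view $V_\ell$, together with all class-$y_a$ points of each plane $a$, is nearly independent of the signs $\sigma_{a,i}$ with $\ell_a+2\le i\le T$.
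- **(F2)** The view $V_\ell$, together with the frames $F_{a,\ell_a+2}$, is nearly independent of the gadgets $G_a^{(\ell_a+2)}$. Here $a$ ranges over the planes with $\ell_a+2\le T$.

### B.2 Simulating the Hypernetwork

A *schedule* is an array $e=(e_{t,a})\in\{0,\dots,T+1\}^{r\times q}$. It defines levels

$$
\ell_{0,a}=0,\qquad\ell_{t,a}=\ell_{t-1,a}+k_t+e_{t,a}.
$$

The *simulation* for this schedule runs the hypernetwork with two changes.

1. During pooling step $t\le r+1$, each example in the level-$(\ell_{t-1,a}+2)$ core of plane $a$ is replaced by the centroid of its class in that core.
2. During attention step $t\le r$, the heads ignore the examples in the level-$\ell_{t,a}$ cores.

By induction on $t$, in the simulation:

- the feature map $g_t$ is a function of $V_{\ell_{t-1}}$;
- the scores of layer $t$ are functions of $V_{\ell_{t-1}+2}$;
- the state after layer $t$ is a function of $V_{\ell_t}$;
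- the predictor is a function of $V_{\ell_r+2}$.

The true run defines a random schedule $e^\star$ as follows. Let $\ell^\star_{t,a}$ be the smallest level, at least $\ell^\star_{t-1,a}+k_t$, whose core in plane $a$ contains no example selected in layer $t$.

**Lemma B.1.** *With probability $1-o(1)$, the true run coincides with the simulation for $e^\star$.*

*Proof.* Fix a schedule, a pooling step $t$, and a plane $a$ with $\ell:=\ell_{t-1,a}+2\le T$. Compose the $K$ affine functions that define the cells of the simulated $g_t$ with $\iota_a\circ F_{a,\ell}$. Each composition is either constant or vanishes on a line.

By (F2), these lines are nearly independent of $G_a^{(\ell)}$. Its anchor is uniform, so the probability that one of the lines passes within $20\rho$ of it is $O(K\rho)+o(1)$. Otherwise, by Lemma A.1, the whole core lies in one convex cell. The map $g_t(\cdot,y)$ is affine on that cell, so replacing examples by their class centroids leaves the pooled vector unchanged.

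There are finitely many schedules, steps and planes. With probability $1-o(1)$, the first change therefore has no effect in any simulation. On this event, the simulation for $e^\star$ agrees with the true run step by step, because the second change never removes an example that the true run selects. ∎

### B.3 The Progress of the Heads

Fix a schedule and a layer $t$. Call the level-$(\ell_{t,a}-1)$ core the *target* of plane $a$, and the level-$\ell_{t,a}$ core its *ignored part*.

Let $H_t$ be the event that, for every $a$ with $e_{t,a}\ge1$, some simulated head of layer $t$ selects an example in the target of plane $a$. This event is determined by $V_{\ell_t}$. If $e^\star=e$ and the two runs coincide, then $H_t$ holds, by the minimality of $\ell^\star_{t,a}$.

**Lemma B.2.** *For any event $E$ determined by $V_{\ell_{t-1}}$,*

$$
\Pr(E\cap H_t)\le16^q\,2^{-\sum_ae_{t,a}}\Pr(E)+o(1).
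$$

*Proof.* We show that, on $H_t$, a short word suffices to guess many signs of the hidden paths.

Choose labels $y=(y_a)_{a\le q}$, and call the class-$y_a$ examples of plane $a$ *visible*. The simulated score of each head ranks the visible examples, with ties broken by index.

*Encoding.* Start at the first head, with no plane marked. Inspect the highest-ranked visible example that is not in the ignored part of a marked plane.

- If it lies in the target of an unmarked plane, write $1$, mark that plane, and repeat with the same head.
- Otherwise, write $0$ and move to the next head.

The resulting word has $c_t$ zeros and $n\le q$ ones. When a zero is written, the inspected example lies in no ignored part, and every higher-ranked visible example lies in one. It is therefore the best visible example of that head outside the ignored parts. If it lies in a target, the corresponding plane has been marked.

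Suppose that $H_t$ holds. For each $a$ with $e_{t,a}\ge1$, take $y_a$ to be the label of a selected example in the target of plane $a$. That example is its head's best visible example outside the ignored parts. Hence, for this choice of $y$, all planes with $e_{t,a}\ge1$ are marked.

*Decoding.* Let $b_a=\sigma_{a,\ell_{t,a}}$, chosen arbitrarily if $\ell_{t,a}>T$. Given $y$, $b$, the word and the rankings, we can replay the scan. At each $1$, the address of the inspected example gives the first $\ell_{t,a}-1$ signs of its plane's path. Together with $b_a$, these identify the ignored part of that plane.

*Counting.* Now fix any $y$, any $b$ and any word with $n$ ones. The replay either fails or outputs $n$ distinct planes and a guessed prefix for each. Its output and the event $E$ depend only on $V_{\ell_{t-1}+2}$ and the visible points.

The guess for plane $a$ includes the signs in positions $\ell_{t-1,a}+4,\dots,\ell_{t,a}-1$. There are $k_t-4+e_{t,a}$ of these. Put $\theta=2^{-(k_t-4)}$ and apply (F1) at level $\ell_{t-1}+2$. The probability that $E$ holds, that the output includes every plane with $e_{t,a}\ge1$, and that all guesses are correct is at most

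$$
\Pr(E)\,\theta^n\,2^{-\sum_ae_{t,a}}+o(1).
$$

There are $4^q$ choices of $(y,b)$ and at most $\binom{c_t+n}{n}$ words with $n$ ones. Our choice of $k_t$ gives $\theta\le1/2$ and $\theta(c_t+1)\le q$. Therefore

$$
\sum_{n=0}^q\binom{c_t+n}{n}\theta^n\le(1-\theta)^{-(c_t+1)}\le4^{\theta(c_t+1)}\le4^q,
$$

and a union bound completes the proof. ∎

### B.4 The Loss of the Predictor

In plane $a$, let $f_a^\star$ be the number of consecutive shells that the true predictor solves, starting from shell $\ell^\star_{r,a}+4$. Set $f_a^\star=0$ if that shell does not exist.

Fix a schedule $e$ and a possible value $f$ of $f^\star$. The simulated predictor and the events $H_1,\dots,H_r$ are determined by $V_{\ell_r+2}$. By (F2), at a cost of $o(1)$, we may treat the gadgets $G_a^{(\ell_{r,a}+4)}$ as independent of this view and of their frames. They are also independent of one another, so Lemma A.3 applies to each of them.

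Combining this with Lemma B.1, and applying Lemma B.2 for $t=r,\dots,1$, we obtain

$$
\Pr(e^\star=e,\ f^\star=f)\le16^{qr}\,2^{-|e|}\,(2/3)^{|f|}+o(1),
$$

where $|\cdot|$ denotes the sum of the entries.

The pair $(e,f)$ has $n=q(r+1)$ nonnegative integer entries and ranges over a finite set. Use $1/2\le2/3=(5/6)(4/5)$ and $\sum_{i\ge0}(4/5)^i=5$ to get

$$
\Pr\big(|e^\star|+|f^\star|>41n\big)\le\big(16\cdot5\cdot(5/6)^{41}\big)^n+o(1)\le0.05+o(1).
$$

Suppose that $|e^\star|+|f^\star|\le41n$, and put $\Lambda_a=\ell^\star_{r,a}+4+f_a^\star$. The average of the $\Lambda_a$ is at most $\sum_tk_t+4+41(r+1)=T-1$.

Whenever $\Lambda_a<T$, shell $\Lambda_a$ of plane $a$ exists and is not solved. It has probability $2^{-\Lambda_a-1}/q$ under the task. By Jensen's inequality and (4),

$$
\mathcal L_{\mathcal D}(h)\ge\frac1{8q}\sum_{a=1}^q\big(2^{-\Lambda_a}-2^{-T}\big)\ge\frac18\big(2^{-(T-1)}-2^{-T}\big)=2^{-T-3}\ge\varepsilon.
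$$

The total failure probability is at most $0.06+o(1)$. The $o(1)$ term is uniform over hypernetworks and seeds, and over the finitely many sequences of sampled triples. A single sufficiently small $\rho$ therefore proves the theorem. ∎

## C. Proof of Theorem 3.2

Let $p=d+1$ and $v_i=y_i(x_i,1)\in\mathbb R^p$. Almost surely the sample is separable, so there is a $w^\star$ with $\langle v_i,w^\star\rangle\ge1$ for all $i$. This vector is used only in the analysis.

We need the following form of the vertical decomposition (see Ezra et al., 2020). We include a proof that covers degenerate cases.

**Lemma C.1.** *Consider finitely many indexed weak affine inequalities on $\mathbb R^p$, all satisfied by $w^\star$. To each index set $I$ one can assign a polyhedron $\Pi(I)$ and a list of $2p$ slots, each empty or holding an index of $I$, such that:*

1. *$\Pi(I)$ contains $w^\star$, and all its points satisfy the inequalities of $I$;*
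2. *$\Pi(I)$ is defined by at most $2p$ inequalities, which can be computed from the listed ones without knowing $w^\star$;*
3. *removing an unlisted index from $I$ leaves $\Pi(I)$ unchanged.*

*Proof.* We use induction on $p$, the case $p=0$ being trivial. Write $w=(u,z)$ with $z\in\mathbb R$. Each inequality is an upper bound $z\le f(u)$, a lower bound $z\ge f(u)$, or does not involve $z$.

Let $f^+$ be the upper bound that is smallest at $u^\star$, and $f^-$ the lower bound that is largest there, with ties broken by smallest index. Their indices fill the first two slots. If one kind of bound is absent, leave its slot empty and omit the corresponding condition below.

Replace each upper bound by $f^+(u)\le f(u)$ and each lower bound by $f^-(u)\ge f(u)$, and keep the other inequalities. This gives one inequality on $\mathbb R^{p-1}$ per index, and $u^\star$ satisfies them all. Induction provides a polyhedron $\Pi'$ and the remaining slots. Set

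$$
\Pi(I)=\{(u,z):\ u\in\Pi',\ f^-(u)\le z\le f^+(u)\}.
$$

Property 1 follows from the form of the replacements. Property 2 holds because a replacement uses only the inequality itself and those already listed. Property 3 holds because removing an index that is never chosen changes no choice. ∎

**Abstaining rules.** A nonempty polyhedron $\Pi$ defines the following rule. It predicts $y$ at $x$ if $\langle y(x,1),w\rangle\ge1$ for all $w\in\Pi$, and it abstains if neither label qualifies. The rule of $\Pi(I)$ makes no error on $S$, because $w^\star\in\Pi(I)$. It also classifies every example of $I$.

**The hypernetwork.** Initially, all examples are *active*. In layer $t$, each head scores an example by its activity indicator plus an independent uniform number in $(0,1)$, taken from the seed. If any example is active, the heads thus draw $c_t$ independent uniform active examples. Let $I$ be the set of their indices.

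Consider all $(|I|+1)^{2p}$ ways of filling the slots from $I$. Keep as *candidates* those for which the computation in Lemma C.1 is well defined and gives a nonempty polyhedron. The candidates include $\Pi(I)$.

The next pooling step counts the errors and the abstentions of each candidate on the active examples. Among the candidates with no such error, the hypernetwork chooses one with the fewest abstentions. Only the examples on which it abstains remain active. The final predictor follows the first chosen rule that does not abstain, and answers $+1$ if they all abstain.

By the Minkowski-Weyl theorem, each candidate is generated by a number of points and rays that is bounded in terms of $p$. Its rule is therefore constant on the cells of a bounded number of affine functions. Activity is determined by the rules chosen earlier. Hence all pooled features are $K$-piecewise constant, with $K$ depending only on $d$ and $c_1,\dots,c_r$.

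**The empirical loss.** Condition on $S$ and on the earlier layers, and suppose that some example is active. Draw one more uniform active index $i$.

If the rule of $\Pi(I)$ abstains on example $i$, then $i\notin I$ and $\Pi(I\cup\{i\})\ne\Pi(I)$. Thus $i$ occurs only once among the $c_t+1$ draws, and by Property 3 it is listed for $I\cup\{i\}$. At most $2p$ of the draws have both properties. By exchangeability, this event has probability at most $2p/(c_t+1)$.

The chosen candidate abstains on no more active examples than $\Pi(I)$ does. Each layer therefore multiplies the expected number of active examples by at most $\min\{1,2p/(c_t+1)\}$. Errors occur only on examples that are active at the end, which proves the first bound.

The minimum is at most $4d/(d+c_t)$. This is clear when $c_t\le3d$, and otherwise follows from $2p\le3d$.

**The generalization loss.** The predictor is determined by the examples in $k=2pr$ slots. There are at most $(m+1)^k$ ways to fill these slots with sample indices. Assign a constant predictor to each invalid filling.

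For a fixed filling, the predictor $h'$ is independent of at least $m-k$ examples, so

$$
\mathbb E\exp\Big((1-e^{-1})(m-k)\,\mathcal L_{\mathcal D}(h')-m\,\widehat{\mathcal L}_S(h')\Big)\le1.
$$

Summing over fillings and applying Jensen's inequality gives

$$
(1-e^{-1})(m-k)\,\mathbb E\,\mathcal L_{\mathcal D}(h)\le m\,\mathbb E\,\widehat{\mathcal L}_S(h)+k\ln(m+1).
$$

If $m\ge5k$, the coefficient on the left is at least $m/2$, and the second bound follows. If $m<5k$, then $2k\ln(m+1)/m\ge1$ and the bound is trivial. ∎

## D. Proof of Corollary 3.3

Let $\gamma=\kappa^{r/(r+1)}$ and $c^\star=\lceil d\kappa^{-1/(r+1)}\rceil$. Since $\kappa\le\ln m/\sqrt m$, we can make $\kappa$ as small as needed by increasing $m_r$. For large $m$, we then have

$$
c^\star\le2d\kappa^{-1/(r+1)}\le2m^{3/4},\qquad\ln(m/c^\star)\ge\tfrac15\ln m,\qquad rc^\star\le m/2.
$$

**Lower bound.** Apply Theorem 3.1 with $c^\star$ heads per layer. Its loss level satisfies $\varepsilon\ge C^{-(r+1)}3^{-r}\gamma$. For large $m$ this is at least $\kappa$, so $d/\varepsilon\le m/\ln m$ and the condition on the sample size holds.

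Suppose first that every $c_t\le c^\star$. After adding unused heads, Theorem 3.1 applies to the hypernetwork. Together with Theorem 2.1, it gives $\tau^*\ge\varepsilon$ with probability at least $0.9-\delta$.

Otherwise $c^\star<c\le m/2$, and

$$
\frac{\ln\binom mc}{m-c}\ge\frac{c^\star\ln(m/c^\star)}{m}\ge\frac\gamma5.
$$

The certificate (1) is nondecreasing in the empirical loss, and $\mathrm{kl}(0,\tau)=-\ln(1-\tau)$. Hence $\tau^*\ge1-e^{-\gamma/5}\ge\gamma/10$.

**Upper bound.** Use the hypernetwork of Theorem 3.2 with $c^\star$ heads per layer, so that $c=rc^\star$. The message records which members of the compression set fill the $2(d+1)r$ slots. Under a uniform message prior, it costs

$$
2(d+1)r\ln(c+1)=O(rm\kappa).
$$

We also have $\ln\binom mc\le rc^\star\ln m\le2rm\gamma$ and

$$
\mathbb E\,\widehat{\mathcal L}_{S_{\bar{\mathbf j}}}(h)\le2\,\mathbb E\,\widehat{\mathcal L}_S(h)\le2\cdot4^r\gamma.
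$$

Finally, $\mathrm{kl}(u,\tau)\ge(\tau-u)^2/(2\tau)$ for $\tau\ge u$, so $\mathrm{kl}(u,\tau)\le\eta$ implies $\tau\le2u+2\eta$. Substituting these estimates in (1) proves the claim. ∎
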